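# Ranking Observational Studies by Their Bounds on Distributional Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-selection in an observational study can tighten the bounds that an experiment places on distributional treatment effect (DTE) parameters. We ask which of two observational studies is the better supplement to a given experiment. We consider probabilities of monotone events, which include the distribution function of the treatment effect. We assume that take-up in the first study is continuous and strictly monotone in each potential outcome, and leave the second study unrestricted. The answer depends on whether the two conditional take-up probabilities in the first study have the same distribution. If they do, the ranking is a Lehmann-type order, and the first study outranks an infinite-dimensional family of rivals. If they differ at all, it outranks only the two-parameter family obtained by overriding its choices at random. Every other rival, however weakly confounded, strictly improves some bound that the first study leaves at its experimental value. In a Gaussian Roy model no two cost distributions are ranked, and noisier selection can strictly tighten the bound on the fraction who benefit.

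## 1 Introduction

A randomized experiment reveals the distribution of each potential outcome, but not how the two are paired. Parameters such as the fraction who benefit from treatment are therefore only bounded. Sakaguchi (2025) shows that an observational study of the same population can narrow these bounds. The gain comes from confounding: the combined data reveal how the potential outcomes of takers differ from those of non-takers.

If confounding is the source of information, one would like to know which kind to look for. Treatment may be chosen by patients or by physicians, at a high price or a low one. The designer of a preference trial decides what the self-selection arm is told. It is tempting to prefer the setting in which choices respond more strongly to potential outcomes.

This study asks three questions. (i) When does one observational study give tighter bounds than another? (ii) When does it at least help wherever the other helps? (iii) Is stronger selection enough for either? We pose them for probabilities of events that are monotone in each potential outcome, the $\varphi$-indicator class of Sakaguchi (2025).

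The answers are stated in terms of a study's two *selection scores*: the probability of take-up given $Y_1$, and the probability of take-up given $Y_0$. When the first study's scores are continuous and strictly monotone, questions (i) and (ii) have the same answer. It takes one of two forms.

If the two scores have the same distribution, the ranking is what the theory of monotone decision problems would suggest. The rival must be a garbled version of the first study on each pair of outcome values, and the garbling may change from pair to pair (Theorem 4.1).

If the two scores have different distributions, this freedom disappears. The rival's scores must be one and the same affine function of the first study's scores (Theorem 4.2). No smoothness of the rival and no minimum degree of asymmetry is needed. Under a mild further condition, the conclusion already follows from comparing parameters of treatment-effect type (Theorem 4.3).

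The answer to question (iii) is therefore no. Each study has many parameters for which it is useless, and a rival must be useless for all of them in order to be outranked. Under asymmetry, that requirement determines the rival up to two numbers.

### Related Literature

This study draws on work on bounds and on the comparison of experiments.

The bound formula we use is due to Makarov (1981), Rüschendorf (1982), and Williamson and Downs (1990). Fan, Guerre, and Zhu (2017) apply it within covariate cells, and Sakaguchi (2025) within self-selection types. Both characterize, for a given parameter, when conditioning improves on not conditioning. For binary outcomes, Tian and Pearl (2000) derive bounds from combined data and Li and Pearl (2023) study the expected gain. Bai, Shaikh, and Vytlacil (2026) compute the largest and smallest gains from added restrictions in finite models. Deja (2026) shows that randomly coarsening a stratifier widens bounds, and measures the loss. These comparisons are between nested sources of information. We compare sources that are not nested, and our main contribution is the necessary conditions.

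The two orders that emerge correspond to those of Blackwell (1953) and Lehmann (1988). For signals with monotone likelihood ratios, Jewitt (2007) identifies Lehmann's order with Blackwell's order on each pair of states. Restricting attention to monotone decision problems weakens Blackwell's order to Lehmann's. We find that restricting attention to monotone DTE parameters has this effect only under exact symmetry.

One step of our proof, that four points must be collinear, is the classical starting point of Lie's theory of double translation surfaces (see Chern, 1982). We do not use Lie's theorem.

### Structure of the Paper

Section 2 sets out the framework. Section 3 characterizes the bounds, and Section 4 states the ranking theorems. Section 5 gives two illustrations, and Section 6 concludes. Proofs are collected in the Supplemental Appendix.

## 2 Setup

### 2.1 An Experiment and Two Observational Studies

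The potential outcomes $Y_1,Y_0$ have continuous distribution functions $F_1,F_0$, so the ranks $U_d=F_d(Y_d)$ are uniform. Let $S,\tilde S\in\{0,1\}$ be the treatments a person would choose in two observational studies. We suppress covariates; the results apply within any covariate cell.

Each study, paired with the experiment, satisfies Assumptions 2.1–2.5 of Sakaguchi (2025). In particular, assignment in the experiment is random and the samples represent the same population. By Lemma 3.2 and Theorem 3.3 of that paper, the experiment and the first study identify the laws of $(Y_1,S)$ and $(Y_0,S)$. Moreover, every law of $(Y_1,Y_0,S)$ with these two marginals is consistent with those data. The same holds for $\tilde S$.

The selection scores
$$e_d(u)=\mathbb P(S=1\mid U_d=u),\qquad \tilde e_d(u)=\mathbb P(\tilde S=1\mid U_d=u),\qquad d=0,1,$$
are therefore identified. We maintain the following condition on the first study only.

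**Assumption 2.1 (Monotone Selection).** The scores $e_1$ and $e_0$ are continuous and strictly monotone on $(0,1)$.

Typically the scores move in opposite directions under selection on gains, and in the same direction under selection on levels. We call $S$ *symmetric* if $e_1(U_1)$ and $e_0(U_0)$ have the same distribution. Under Assumption 2.1, this means $e_0(u)\equiv e_1(u)$ or $e_0(u)\equiv e_1(1-u)$. The numerical example of Sakaguchi (2025, Section 5) is symmetric.

### 2.2 Monotone Parameters

A *monotone event* is a set $\{\varphi(Y_1,Y_0)\le\delta\}$ or its complement, where $\varphi$ is continuous and monotone in each argument. It is a *contrast* if $\varphi$ is nondecreasing in one argument and nonincreasing in the other. The events $\{Y_1-Y_0\le\delta\}$ and $\{Y_1>Y_0\}$ are contrasts.

Write $L_S(E)$ for the sharp lower bound on $\mathbb P(E)$ from the experiment and study $S$. Write $L_\emptyset(E)$ for the bound from the experiment alone. Upper bounds are included through complements.

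- $S$ *outranks* $\tilde S$ if $L_S(E)\ge L_{\tilde S}(E)$ for every monotone event $E$.
- $S$ *covers* $\tilde S$ if, for every monotone event $E$, $L_{\tilde S}(E)>L_\emptyset(E)$ implies $L_S(E)>L_\emptyset(E)$.

Outranking implies covering. Covering places no requirement on the size of the gains.

### 2.3 Two Ways of Weakening Selection

A *mixing line* is a function $\Lambda(c)=\alpha(1-c)+\beta c$ with $\alpha,\beta\in[0,1]$.

We call $\tilde S$ a *dilution* of $S$ if $\tilde e_d=\Lambda(e_d)$ a.e. for $d=0,1$, with a single mixing line $\Lambda$. The second study then looks as if takers in the first were treated with probability $\beta$ and non-takers with probability $\alpha$, regardless of their outcomes. This is Blackwell garbling.

We call $\tilde S$ a *pairwise dilution* of $S$ if $\tilde e_d=m(e_d)$ a.e. for $d=0,1$, where any two points on the graph of $m$ lie on some mixing line. For nondecreasing $m$, this says that $m(c)/c$ is nonincreasing and $(1-m(c))/(1-c)$ is nondecreasing, which is Lehmann's order for binary signals. Any $m$ that stays near $1/2$ and has a small Lipschitz constant qualifies.

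## 3 Characterization of the Bounds

For an interval $I$ of ranks, define
$$\mu_d(I)=\Big(\int_I(1-e_d),\ \int_I e_d\Big).$$
This vector lists the masses of non-takers and takers with $U_d\in I$. For $P=(u,v)\in[0,1]^2$, put
$$\ell(P)=(\ell^0(P),\ell^1(P))=\mu_1([0,u])-\mu_0([0,v]).$$
Define $\tilde\mu_d$ and $\tilde\ell$ in the same way from $\tilde S$. The components of $\ell(P)$ sum to $u-v$, as do those of $\tilde\ell(P)$. Vector inequalities are componentwise.

Let $R_P=[0,u]\times[v,1]$. A Borel set $E$ is *north-west* if $P\in E$ implies $R_P\subseteq E$. Replacing $U_d$ by $1-U_d$ for neither, one, or both outcomes gives four *orientations*. Every monotone event is a north-west set of ranks in one of them.

The next lemma is the classical bound, applied within types.

**Lemma 3.1.** *For a north-west set $E$,*
$$L_S(E)=\sum_{s=0,1}\max\Big\{0,\ \sup_{P\in E}\ell^s(P)\Big\},\qquad L_\emptyset(E)=\max\Big\{0,\ \sup_{(u,v)\in E}(u-v)\Big\}.$$

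A study yields no gain when the same corner of $E$ is best for both types. Our necessity proofs use only the two-corner events $R_P\cup R_Q$, through the following lemma.

**Lemma 3.2.** *Suppose $S$ covers $\tilde S$. In every orientation,*
$$\ell(P)\ge\ell(Q)\ge0\ \Rightarrow\ \tilde\ell(P)\ge\tilde\ell(Q)\ge0,\qquad \ell(P)\le\ell(Q)\le0\ \Rightarrow\ \tilde\ell(P)\le\tilde\ell(Q)\le0.$$
*If covering is assumed only for contrasts, this holds in the original orientation and in the one with both ranks reversed.*

## 4 Ranking Two Studies

### 4.1 Symmetric Selection

**Theorem 4.1.** *Suppose Assumption 2.1 holds and $S$ is symmetric. The following are equivalent:*

*(a) $S$ outranks $\tilde S$;*

*(b) $S$ covers $\tilde S$;*

*(c) $\tilde S$ is a pairwise dilution of $S$.*

Under symmetry, then, there is a flexible sense in which stronger selection gives tighter bounds.

### 4.2 Asymmetric Selection

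Our main result is that any departure from symmetry removes this flexibility.

**Theorem 4.2 (Rigidity).** *Suppose Assumption 2.1 holds and $S$ is not symmetric. The following are equivalent:*

*(a) $S$ outranks $\tilde S$;*

*(b) $S$ covers $\tilde S$;*

*(c) $\tilde S$ is a dilution of $S$.*

*If (c) fails, some two-corner event $E$ satisfies $L_{\tilde S}(E)>L_S(E)=L_\emptyset(E)$.*

To see the mechanism, call an interval $I$ of $Y_1$-ranks and an interval $J$ of $Y_0$-ranks *matched* if $\mu_1(I)=\mu_0(J)$. Matched intervals have the same length and the same take-up rate. When suitably located, they define a two-corner event for which $S$ is useless. A covered rival must then also have equal take-up on $I$ and $J$.

Under symmetry, matched intervals contain identical distributions of scores, so any common transformation $m$ preserves the match. Under asymmetry, their scores have the same mean but can differ in spread, and a curved $m$ breaks the match. The proof makes this precise near one point and then extends the conclusion to all ranks.

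**Remark 4.1 (Covariates as rivals).** Let $Z$ be any variable whose joint law with each $Y_d$ is identified. If an asymmetric $S$ covers $Z$, it covers every indicator $\mathbf 1\{Z\in B\}$. Hence $\mathbb P(Z\in B\mid U_d)=\alpha(B)(1-e_d)+\beta(B)e_d$ for every $B$ and both $d$.

### 4.3 Treatment-Effect Parameters

One might hope for a richer ranking by considering contrasts alone. The next theorem rules this out in the leading cases. Let $G_d$ be the distribution function of $e_d(U_d)$.

**Theorem 4.3.** *Suppose Assumption 2.1 holds, together with one of the following:*

*(i) the scores move in the same direction and $S$ is not symmetric;*

*(ii) the scores move in opposite directions, and $G_1-G_0$ is constant on no interval contained in the ranges of both scores.*

*Then Theorem 4.2 remains true when outranking and covering are defined using contrasts only, and the event $E$ can be taken to be a contrast.*

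Theorems 4.1 and 4.2 also have a consequence that does not depend on symmetry.

**Corollary 4.4.** *Suppose Assumption 2.1 holds and $S$ covers $\tilde S$. Suppose also that either*

*(i) $\tilde e_1$ has essential infimum $0$ and essential supremum $1$, or*

*(ii) $\tilde S$ satisfies Assumption 2.1 and covers $S$.*

*Then $\tilde e_d=e_d$ for both $d$, or $\tilde e_d=1-e_d$ for both $d$.*

By part (ii), knowing only *which* bounds a study improves determines its scores, up to relabeling takers and non-takers.

## 5 Numerical Illustrations

### 5.1 Breaking Symmetry

Let $U_1,U_0$ be independent. For $a,b\in(0,1/2]$, let
$$\mathbb P(S=1\mid U_1,U_0)=\tfrac12+a(U_1-\tfrac12)-b(U_0-\tfrac12).$$
Let the rival select much more weakly:
$$\mathbb P(\tilde S=1\mid U_1,U_0)=\tfrac12+(e_1(U_1)-\tfrac12)^3+(e_0(U_0)-\tfrac12)^3.$$
Then $\tilde e_d=m(e_d)$ with $m(c)=\frac12+(c-\frac12)^3$. On $[1/4,3/4]$ we have $|m-\frac12|\le1/64$ and $|m'|\le3/16$. Thus $\tilde S$ is always a pairwise dilution of $S$, and never a dilution. By Theorems 4.1 and 4.2, $S$ outranks $\tilde S$ if and only if $a=b$.

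For $(a,b)=(1/2,1/4)$, the intervals $[3/8,7/8]$ and $[0,1/2]$ are matched. Consider the contrast
$$E=\{U_1\le3/8\}\cup\{U_1\le7/8,\ U_0\ge1/2\}.$$
Lemma 3.1 gives $L_S(E)=L_\emptyset(E)=3/8$ and $L_{\tilde S}(E)=3/8+3/8192$. As this shows, a reversal can be small.

### 5.2 A Gaussian Roy Model

Let $(Y_1,Y_0)$ be nondegenerate bivariate normal, with $Y_1-Y_0$ correlated with each potential outcome. Let $S=\mathbf 1\{Y_1-Y_0>C\}$, where the cost $C$ is independent and normal, possibly constant.

The scores are probit functions of the outcomes, with range $(0,1)$. The probit slope of $e_1$ determines the variance of $C$, and the intercept then determines its mean. The sign of the slope does not depend on $C$. By Corollary 4.4(i), no study in this family covers another. Even exact selection on gains does not outrank noisy selection.

Reversals occur for the fraction who benefit itself.

**Proposition 5.1.** *Let $\zeta=\sqrt{2\log2}/3$ and $\kappa=-(2+\sqrt{10})\zeta$. Let $Y_1\sim N(\kappa,4)$, $Y_0\sim N(0,1)$, and $C\sim N(\kappa,\sigma^2)$ be independent. For $\sigma=1$, the observational study leaves the upper bound on $\mathbb P(Y_1>Y_0)$ at its experimental value, about $0.455$. For every other $\sigma$, including every $\sigma>1$, it strictly lowers that bound.*

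Take-up is one half for every $\sigma$, so these studies differ only in how noisy selection is.

## 6 Conclusion

Under monotone selection, we have characterized when one observational study gives tighter bounds than another on all monotone DTE parameters. The ranking is Lehmann's pairwise order when the two selection scores have the same distribution. Otherwise it reduces to random dilution. Outside that narrow case, the choice of an observational source should depend on the parameter of interest.

The theorems concern exact population rankings and do not measure the size of reversals. We have not treated non-monotone scores in the first study, or the ranking for supermodular parameters alone.

# Supplemental Appendix

## A Bounds and Sufficiency

**Proof of Lemma 3.1.** Fix $s$ with $p_s=\mathbb P(S=s)>0$, and let $\lambda$ be the corresponding summand. If $P=(u,v)\in E$, then $R_P\subseteq E$. Hence every admissible law satisfies
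$$\mathbb P(E,S=s)\ge\mathbb P(U_1\le u,S=s)-\mathbb P(U_0<v,S=s)=\ell^s(P).$$
So $\lambda$ is a lower bound, and it is attained if $\lambda=p_s$.

Otherwise, take $\lambda'\in(\lambda,p_s)$ and let $T$ be uniform on $(0,p_s)$. The functions $\mathbb P(U_d\le\cdot\,,S=s)$ are continuous. Given $S=s$, generate $U_1$ and $U_0$ by evaluating their generalized inverses at $T$ and at $(T-\lambda')\bmod p_s$, respectively. The marginals are correct. When $T>\lambda'$, we have $\ell^s(U_1,U_0)=\lambda'>\lambda$, so $(U_1,U_0)\notin E$. Thus $\mathbb P(E,S=s)\le\lambda'$.

The two types can be coupled separately. A constant $S$ gives the formula for $L_\emptyset$. ∎

**Proof of Lemma 3.2.** Let $E=R_P\cup R_Q$. This is the monotone event $\{\varphi\le0\}$, where $\varphi$ is the minimum of $\max\{U_1-u,\ v-U_0\}$ over $(u,v)\in\{P,Q\}$.

Suppose $\ell(P)\ge\ell(Q)\ge0$. Lemma 3.1 gives $L_S(E)=L_\emptyset(E)=\ell^0(P)+\ell^1(P)$. By covering,
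$$\sum_s\max\{0,\tilde\ell^s(P),\tilde\ell^s(Q)\}=L_{\tilde S}(E)=L_\emptyset(E)=\sum_s\tilde\ell^s(P).$$
Hence $\tilde\ell(P)\ge\tilde\ell(Q)$ and $\tilde\ell(P)\ge0$. The same argument for the pair $(Q,Q)$ gives $\tilde\ell(Q)\ge0$.

Reversing both ranks changes the signs of $\ell$ and $\tilde\ell$, which gives the second implication. In the original and doubly reversed orientations, $E$ is a contrast. ∎

**Proof that (c) implies (a) in Theorems 4.1–4.3.** It suffices to show, in each orientation and for all $P,Q$, that
$$\tilde\ell^1(P)-\tilde\ell^1(Q)\le\sum_s\big(\ell^s(P)-\ell^s(Q)\big)_+.\tag{A.1}$$
Indeed, adding $\sum_s\tilde\ell^s(Q)=\sum_s\ell^s(Q)$ to (A.1) gives
$$\tilde\ell^1(P)+\tilde\ell^0(Q)\le\sum_s\max\{\ell^s(P),\ell^s(Q)\}.$$
Taking the supremum over $P,Q\in E\cup\{(0,0)\}$ yields $L_{\tilde S}(E)\le L_S(E)$.

For a dilution, $\tilde\ell^1=\alpha\ell^0+\beta\ell^1$, and (A.1) is immediate.

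Now let $S$ be symmetric and $\tilde S$ a pairwise dilution. Parametrize both outcomes so that $e_1=e_0=e$ is increasing. In any orientation, (A.1) takes the form
$$\int w\,m(e)\le\Big(\int w(1-e)\Big)_++\Big(\int we\Big)_+,\qquad w=\pm\mathbf 1_I\pm\mathbf 1_J,\tag{A.2}$$
for some intervals $I,J$. If $w$ has constant sign, (A.2) follows from $0\le m\le1$.

Otherwise $w$ changes sign exactly once, so $w(u)(u-u_0)$ has constant sign for some $u_0\in(0,1)$. Consider the mixing lines through $(e(u_0),m(e(u_0)))$. They include every chord of $m$ from that point. Let $\Lambda$ be the one with the largest slope if the sign is nonnegative, and the one with the smallest slope otherwise. Then $w\,m(e)\le w\,\Lambda(e)$ pointwise. Integrating and using $\alpha,\beta\in[0,1]$ gives (A.2). ∎

Since (a) implies (b), it remains to prove that (b) implies (c).

## B Preliminary Lemmas

From now on, orient the ranks so that $e_1$ and $e_0$ are increasing. Say that intervals $I,J$ *obey the comparison rule* if
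$$\mu_1(I)\ge\mu_0(J)\ \Rightarrow\ \tilde\mu_1(I)\ge\tilde\mu_0(J),\q\text{ and }\quad \mu_1(I)\le\mu_0(J)\ \Rightarrow\ \tilde\mu_1(I)\le\tilde\mu_0(J).$$
For $I=[a,b]$ and $J=[a',b']$,
$$\mu_1(I)-\mu_0(J)=\ell(b,b')-\ell(a,a').$$
So, under covering, Lemma 3.2 shows that the rule holds whenever $\ell\ge0$ at both of these corners.

**Lemma B.1.** *Let $u$ and $v$ be Lebesgue points of $\tilde e_1$ and $\tilde e_0$. Suppose all sufficiently short intervals starting at $u$ and at $v$ obey the comparison rule. Then $(e_1(u),\tilde e_1(u))$ and $(e_0(v),\tilde e_0(v))$ lie on a common mixing line.*

*Proof.* Write the two points as $(c,z)$ and $(c',z')$. By symmetry, assume $c\le c'$.

For $\rho>c'/c$ and small $t$, we have $\mu_1([u,u+\rho t])\ge\mu_0([v,v+t])$. Apply the rule, divide by $t$, and let $t\downarrow0$ and then $\rho\downarrow c'/c$. This gives
$$\frac zc\ge\frac{z'}{c'},\qquad\frac{1-z}c\ge\frac{1-z'}{c'}.$$
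Lengthening the second interval instead, by a factor $\rho>(1-c)/(1-c')$, gives
$$\frac{z'}{1-c'}\ge\frac z{1-c},\qquad\frac{1-z'}{1-c'}\ge\frac{1-z}{1-c}.$$
If $c=c'$, then $z=z'$. If $c<c'$, the four inequalities say that the line through the two points has $\alpha\ge0$, $\alpha\le1$, $\beta\ge0$, and $\beta\le1$. ∎

Define
$$\chi(c)=\mathbb P(e_1(U_1)\le c,\ S=0)-\mathbb P(e_0(U_0)\le c,\ S=0).$$
This function is continuous and of bounded variation, and $d\chi=(1-c)\,d(G_1-G_0)$.

**Lemma B.2 (Local Rigidity).** *Let $e_1(u^*)=e_0(v^*)=c^*$ with $u^*,v^*\in(0,1)$. Suppose the comparison rule holds for all $I$ in a neighborhood of $u^*$ and all $J$ in a neighborhood of $v^*$. Suppose also that $\chi\ne\chi(c^*)$ on some interval $(c^*,c^*+\eta)$. Then there are $c^{**}>c^*$ and an affine $\Lambda$ such that $\tilde e_d=\Lambda(e_d)$ a.e. on $\{c^*<e_d<c^{**}\}$, for both $d$.*

*Proof.* Let $W\ni c^*$ be an open interval that lies in both score ranges and whose preimages lie in the given neighborhoods. By Lemma B.1,
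$$|\tilde e_1(u)-\tilde e_0(v)|\le|e_1(u)-e_0(v)|$$
at Lebesgue points with scores in $W$. These points are dense for both outcomes. Hence there is a single 1-Lipschitz function $m$ on $W$ with $\tilde e_d=m(e_d)$ a.e. on $e_d^{-1}(W)$.

*Collinearity.* Consider nondegenerate intervals $I=[a,b]$ and $J=[a',b']$ with scores in $W$. They are matched when
$$b-a=b'-a',\qquad\int_Ie_1=\int_Je_0.$$
These two $C^1$ constraints have independent gradients, because $e_1(a)\ne e_1(b)$. By the comparison rule, the $C^1$ function $\int_Im(e_1)-\int_Jm(e_0)$ vanishes on the surface they define. Its gradient is therefore a linear combination of the two constraint gradients. In coordinates, this says:

$(*)$ For a matched pair, the four points of the graph of $m$ above $e_1(a),e_1(b),e_0(a'),e_0(b')$ are collinear.

*Gaps.* Choose a smaller interval $W'\ni c^*$ with the following property: any rank interval of either outcome with scores in $W'$ has a matched partner with scores in $W$. Such a partner is found by sliding an interval of the same length until its average score is correct.

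Suppose $m$ meets a line $\Lambda$ at $c<c'$ in $W'$, and nowhere in between. We claim that $\chi(c)=\chi(c')$.

Put $I=e_1^{-1}([c,c'])$ and $J=e_0^{-1}([c,c'])$. Assume $|I|\le|J|$; the other case is symmetric. Let $J'$ be the matched partner of $I$. By $(*)$, $m$ meets $\Lambda$ at both end scores of $J'$, so neither lies in $(c,c')$. But the average score on $J'$ does lie in $(c,c')$. Hence $J'\supseteq J$. Since $|J'|=|I|\le|J|$, we get $J'=J$. Thus $I$ and $J$ are matched, which proves the claim.

*Conclusion.* Take $c^{**}\in W'\cap(c^*,c^*+\eta)$. For $c\in(c^*,c^{**}]$, let $\Lambda_c$ be the line that meets $m$ at $c^*$ and $c$. Let $Z_c$ be the closed set of points in $[c^*,c]$ where $m=\Lambda_c$. By the claim, $\chi$ has zero increment over each gap of $Z_c$. Therefore
$$d\chi(Z_c)=\chi(c)-\chi(c^*)\ne0.$$
Sets $Z_c$ belonging to different lines intersect only at $c^*$. The measure $|d\chi|$ is finite and has no atoms, so only countably many different lines occur. The slope of $\Lambda_c$ is continuous in $c$, and is therefore constant. Hence $m$ is affine on $[c^*,c^{**}]$. ∎

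For the extension step we change coordinates. Let $p=\mathbb P(S=1)$ and $q=1-p$. Label the rank $u$ of outcome $d$ by $x=\mathbb P(U_d\le u,S=0)$, and put $f_d(x)=\mathbb P(U_d\le u,S=1)$.

Each $f_d$ is a continuous, strictly increasing, strictly convex map of $[0,q]$ onto $[0,p]$. It is $C^1$ on $(0,q)$, with derivative $e_d/(1-e_d)$. The study is symmetric exactly when $f_1=f_0$. In these coordinates,
$$\ell(x+\epsilon,x)=(\epsilon,k_\epsilon(x)),\qquad k_\epsilon(x)=f_1(x+\epsilon)-f_0(x).$$

Given an affine $\Lambda(c)=\alpha(1-c)+\beta c$ with real coefficients, define
$$r_d(x)=\int_0^u\big(\tilde e_d-\Lambda(e_d)\big),\qquad N(x_1,x_0)=r_1(x_1)-r_0(x_0)=\tilde\ell^1-\alpha\ell^0-\beta\ell^1,$$
where $u$ is the rank labeled $x$. For fixed $\epsilon$ and $\Lambda$, call $x$ *flat* if $r_0$ is constant near $x$ and $r_1$ is constant near $x+\epsilon$. Since the $r_d$ are continuous, a non-flat interior point cannot be isolated.

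**Lemma B.3 (Extension).** *Let $y<x$ and $k_\epsilon(y)=k_\epsilon(x)=\lambda$. Put $P_0=(y+\epsilon,y)$ and $Q_0=(x+\epsilon,x)$.*

*(a) The points just right of $x$ are flat if the following hold:*

- *$Q_0\in(0,q)^2$, and the points just right of $y$ are flat;*
- *$k_\epsilon>\lambda$ at points arbitrarily close to $y$ on its right;*
- *$N(P)=N(Q)$ whenever $P$ is near $P_0$, $Q$ is near $Q_0$, and $\ell(P)=\ell(Q)>(\epsilon,\lambda)$.*

*(b) The points just left of $y$ are flat if the following hold:*

- *$P_0\in(0,q)^2$, and the points just left of $x$ are flat;*
- *$k_\epsilon>\lambda$ at points arbitrarily close to $x$ on its left;*
- *$N(P)=N(Q)$ whenever $P$ is near $P_0$, $Q$ is near $Q_0$, and $\ell(P)=\ell(Q)<(\epsilon,\lambda)$.*

*Proof.* (a) For small $\eta>0$, $N$ equals a constant $N_0$ on the box $P_0+(0,\eta)^2$. Choose $y'\in(y,y+\eta)$ with $k_\epsilon(y')>\lambda$.

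For $Q=Q_0+(t,t')$, write $\ell(Q)=(\epsilon+t-t',z)$. When $t'=0$,
$$z=\lambda+f_1(x+\epsilon+t)-f_1(x+\epsilon).$$
For $t'=0$ and every small $t>0$, strict convexity of $f_1$ and continuity therefore give
$$\lambda<k_{\epsilon+t-t'}(y)<z<k_{\epsilon+t-t'}(y').$$
For each such $t$, these inequalities persist for small $t'>0$.

By the intermediate value theorem, some $\bar y\in(y,y')$ has $k_{\epsilon+t-t'}(\bar y)=z$. The point $P=(\bar y+\epsilon+t-t',\bar y)$ lies in the box and satisfies $\ell(P)=\ell(Q)>(\epsilon,\lambda)$. Hence
$$r_1(x+\epsilon+t)-r_0(x+t')=N_0.$$
Varying $t$ with $t'=0$ shows that $r_1$ is constant just right of $x+\epsilon$. Fixing $t$ and varying $t'$ shows that $r_0$ is constant just right of $x$.

(b) Choose $x'$ just left of $x$ with $k_\epsilon(x')>\lambda$. For $P=P_0-(t,t')$, write $\ell(P)=(\epsilon-t+t',z)$. In the same way, for small $t>0$ and then small $t'\ge0$,
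$$k_{\epsilon-t+t'}(x)<z<\lambda<k_{\epsilon-t+t'}(x').$$
The intermediate value theorem gives $Q$ in the box $Q_0-(0,\eta)^2$, where $N$ is constant, with $\ell(Q)=\ell(P)$. Conclude as in (a). ∎

## C Proofs of the Main Results

**Proof of Theorem 4.1.** Suppose $S$ covers $\tilde S$. By symmetry, $e_1=e_0=e$, so $\ell(u,u)=0$ for every rank $u$. Lemma 3.2 gives $\tilde\ell(u,u)=0$. Hence $\tilde e_1=\tilde e_0=\tilde e$ a.e.

For every interval $[v,u]$ and both $d$, we now have $\mu_d([v,u])=\ell(u,v)\ge0$ and $\tilde\mu_d([v,u])=\tilde\ell(u,v)$. By Lemma 3.2, all pairs of intervals obey the comparison rule.

By Lemma B.1, any two points $(e(u),\tilde e(u))$ taken at Lebesgue points lie on a mixing line. These points define a 1-Lipschitz function on a dense subset of the range of $e$. Its continuous extension $m$ has the same chord property, and $\tilde e_d=m(e_d)$ a.e. ∎

**Proof of Theorem 4.2.** Suppose $S$ covers $\tilde S$. By Lemma 3.2, for any affine $\Lambda$,
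$$N(P)=N(Q)\quad\text{whenever }\ \ell(P)=\ell(Q)\ge0\ \text{ or }\ \ell(P)=\ell(Q)\le0.\tag{C.1}$$
The function $h=f_1-f_0$ vanishes at $0$ and $q$, but not identically. Exchanging the outcomes if necessary, assume it is positive somewhere.

*Step 1: a starting interval.* For $\epsilon>0$, consider $k=k_\epsilon$ on $[0,q-\epsilon]$. Let
$$\lambda_\epsilon=\max\{k(0),k(q-\epsilon)\}>0.$$
As $\epsilon\downarrow0$, we have $\lambda_\epsilon\to0$ and $k_\epsilon\to h$ uniformly. So $\max k>\lambda_\epsilon$ for small $\epsilon$.

At a critical point of $k$, the two scores have a common value $c$, and $\chi(c)=\epsilon$. Different critical points give different values of $c$. A continuous function of bounded variation takes almost every value finitely often (Banach, 1925). We may therefore choose arbitrarily small $\epsilon$ for which $\chi^{-1}(\epsilon)$ is finite. Fix one. Then $k$ has finitely many critical points, and its level sets are finite.

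Let $x^*$ maximize $k$. It is interior, and $\ell(x^*+\epsilon,x^*)>0$. The comparison rule thus holds near the corresponding ranks. Their common score is isolated in $\chi^{-1}(\epsilon)$, so Lemma B.2 applies. It gives an affine $\Lambda_\epsilon$ for which the points just right of $x^*$ are flat.

*Step 2: every point of $\{k>\lambda_\epsilon\}$ is flat.* We first show that flatness transfers along level sets. Suppose $x$ is flat, $k'(x)\ne0$, and $k(x)>\lambda_\epsilon$. The Jacobian determinant of $\ell$ at $(x+\epsilon,x)$ is $k'(x)$. So $\ell$ maps a small neighborhood, on which $N$ is constant, onto a neighborhood $V\subset(0,\infty)^2$ of $(\epsilon,k(x))$. By (C.1), $N$ is constant on $\ell^{-1}(V)$. Hence every $x'$ with $k(x')=k(x)$ is flat.

Apply this to the points just right of $x^*$. Since non-flat points cannot be isolated, all of $\{k>\lambda\}$ is flat for some $\lambda<\max k$. Let $\lambda^*$ be the infimum of such $\lambda\ge\lambda_\epsilon$. Then $\{k>\lambda^*\}$ is flat.

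Suppose $\lambda^*>\lambda_\epsilon$. Let $y$ be the left endpoint of a component of $\{k>\lambda^*\}$, and let $x>y$ be the largest solution of $k(x)=\lambda^*$. By (C.1) and Lemma B.3(a), the points just right of $x$ are flat. At these points $k'\ne0$, and $k$ takes all values just below $\lambda^*$. By transfer, all points at those levels are flat. The finitely many points at level $\lambda^*$ are then flat too. This contradicts the definition of $\lambda^*$.

*Step 3: the set $\{h>0\}$.* Let $\epsilon\downarrow0$ through admissible values. Any compact subset of $\{h>0\}$ eventually lies in $\{k_\epsilon>\lambda_\epsilon\}$, as does its translate by $-\epsilon$.

Because $e_0$ is strictly increasing, the identity $\tilde e_0=\Lambda_\epsilon(e_0)$ on a fixed interval determines $\Lambda_\epsilon$. So $\Lambda_\epsilon$ is eventually a fixed function $\Lambda$. For this $\Lambda$, both $r_1$ and $r_0$ are locally constant on $\{h>0\}$.

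*Step 4: the remaining points.* Now take $\epsilon=0$ and fix a component $(y_1,y_2)$ of $\{h>0\}$. Apply Lemma B.3 with $\lambda=0$, using both cases of (C.1). It shows that:

- every zero of $h$ in $(y_1,q)$ has an interval of flat points immediately to its right;
- every zero of $h$ in $(0,y_2)$ has an interval of flat points immediately to its left.

If $\{h<0\}$ is nonempty, Steps 1–3 with the outcomes exchanged give an affine $\Lambda^-$ that works on that set. Any component of $\{h<0\}$ lies to one side of $(y_1,y_2)$. By the two statements above, it contains an interval that is flat for $\Lambda$. Hence $\Lambda^-=\Lambda$.

Every non-flat point of $(0,q)$ is therefore a zero of $h$, and is an endpoint of an interval of flat points. There are only countably many such points. Thus $\tilde e_d=\Lambda(e_d)$ a.e. for both $d$.

*Step 5: $\Lambda$ is a mixing line.* We now have
$$\tilde\ell=\big((1-\alpha)\ell^0+(1-\beta)\ell^1,\ \alpha\ell^0+\beta\ell^1\big).$$
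Take $x$ with $h(x)>0$. Then $\ell(x,x)=(0,h(x))\ge0$, and Lemma 3.2 gives $\beta\in[0,1]$. Next take $x_1<x$ with $f_1(x_1)=f_0(x)$. Then $\ell(x_1,x)=(x_1-x,0)\le0$, and Lemma 3.2 gives $\alpha\in[0,1]$.

Covering was used only for two-corner events, which proves the last assertion of the theorem. ∎

**Proof of Theorem 4.3.** In case (i), making both scores increasing reverses neither rank or both. The preceding proof then uses only contrasts.

In case (ii), exactly one rank is reversed. Lemma 3.2 now applies to
$$\ell_\circ(u,v)=\mu_1([0,u])-\mu_0([v,1]).$$
For $I=[a,b]$ and $J=[a',b']$, we have $\mu_1(I)-\mu_0(J)=\ell_\circ(b,a')-\ell_\circ(a,b')$. Call the pair *active* if $\ell_\circ<0$ at both of these corners. This is an open condition, and active pairs obey the comparison rule.

*A family of matched pairs.* In the coordinates of Appendix B, for $\gamma>0$,
$$-\ell_\circ(x,q-\gamma-x)=(\gamma,j_\gamma(x)),\qquad j_\gamma(x)=p-f_1(x)-f_0(q-\gamma-x).$$
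The function $j_\gamma$ is positive and strictly concave on $[0,q-\gamma]$. As $\gamma\downarrow0$, the larger of its two end values, $\lambda_\gamma$, tends to zero. Also $j_\gamma\to j_0$ uniformly, and $j_0>0$ on $(0,q)$.

For small $\gamma$ and $\lambda_\gamma<\lambda<\max j_\gamma$, put
$$I_\lambda=\{j_\gamma\ge\lambda\},\qquad J_\lambda=q-\gamma-I_\lambda.$$
These intervals are matched and active, and they vary continuously with $\lambda$. As $\lambda\uparrow\max j_\gamma$, they shrink to two points with a common score $c_\gamma$. This score solves
$$\sum_d\mathbb P(e_d(U_d)\le c_\gamma,\ S=0)=q-\gamma,$$
so it is continuous and strictly decreasing in $\gamma$.

*A starting pair.* Fix any small $\gamma_0>0$. By hypothesis, the interval $\{c_\gamma:0<\gamma<\gamma_0\}$ contains points $c'<c''$ with $\chi(c')\ne\chi(c'')$. Let $c^*$ be the last point of $[c',c'']$ at which $\chi=\chi(c')$. Lemma B.2 applies at $c^*$ and gives $\Lambda$ and $c^{**}$.

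Choose $\gamma<\gamma_0$ with $c_\gamma\in(c^*,c^{**})$. For $\lambda$ near $\max j_\gamma$, $r_1$ is then constant on $I_\lambda$ and $r_0$ is constant on $J_\lambda$.

*Extension.* Let $\lambda^*$ be the infimum of the levels with this property, and suppose $\lambda^*>\lambda_\gamma$. Write $J_{\lambda^*}=[y,x]$ and $I_{\lambda^*}=[y+\epsilon,x+\epsilon]$. Since the pair is matched, $k_\epsilon(y)=k_\epsilon(x)$.

All nearby matched pairs are active. Hence $N(P)=N(Q)$ whenever $\ell(P)=\ell(Q)$, with $P$ near $(y+\epsilon,y)$ and $Q$ near $(x+\epsilon,x)$. Moreover, $k_\epsilon$ is constant on no interval, since otherwise $\chi$ would equal $\epsilon$ on an interval of common scores.

Both parts of Lemma B.3 therefore apply. If $k_\epsilon$ only falls below its end value near the relevant endpoint, we first exchange the outcomes, which changes its sign. It follows that $r_1$ and $r_0$ are constant on neighborhoods of $I_{\lambda^*}$ and $J_{\lambda^*}$. This contradicts the definition of $\lambda^*$, so $\lambda^*=\lambda_\gamma$.

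*Conclusion.* As $\gamma_0\downarrow0$, the resulting intervals exhaust $(0,q)$. They overlap, so the affine function is eventually the same. Thus $\tilde e_d=\Lambda(e_d)$ a.e. for both $d$.

Finally, for $0<x<q$, $\ell_\circ(x,q-x)=(0,-j_0(x))$ is a nonzero point on one coordinate axis. Raising the first argument until the second component vanishes gives a nonzero point on the other axis. As in Step 5, $\alpha,\beta\in[0,1]$. ∎

**Proof of Corollary 4.4.** By Theorems 4.1 and 4.2, $\tilde e_d=m(e_d)$, where every chord of $m$ is a mixing line. In particular, $m$ is 1-Lipschitz.

Under (i), $m$ has infimum $0$ and supremum $1$ on a subinterval of $(0,1)$. That subinterval must be all of $(0,1)$, with $m(c)=c$ or $m(c)=1-c$.

Under (ii), exchanging the studies shows that $m$ preserves distances on the range of $e_1$. The only mixing lines with slope $\pm1$ are $c$ and $1-c$. The same formula holds on the range of $e_0$, because either $m$ is affine or the two ranges coincide. ∎

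**Proof of Proposition 5.1.** Let $\Phi$ be the standard normal distribution function. Then
$$\mathbb P(S=1\mid Y_1=y)=\Phi\Big(\frac{y-\kappa}{\sqrt{1+\sigma^2}}\Big),\qquad \mathbb P(S=1\mid Y_0=y)=\Phi\Big(\frac{-y}{\sqrt{4+\sigma^2}}\Big).$$
Put $H_s(y)=\mathbb P(Y_1\le y,S=s)-\mathbb P(Y_0\le y,S=s)$. By Lemma 3.1, the lower bound on $\mathbb P(Y_1\le Y_0)$ is $\sum_s\sup H_s$.

At $y^*=-\sqrt{10}\,\zeta$ we have $y^*-\kappa=2\zeta$. The densities of $Y_1$ and $Y_0$ agree there, because $9\zeta^2=2\log2$. The two take-up probabilities agree there exactly when $4(4+\sigma^2)=10(1+\sigma^2)$, that is, when $\sigma=1$.

Let $\sigma=1$. Let $g_s$ be the log ratio of the densities of $\mathbb P(Y_1\in\cdot\,,S=s)$ and $\mathbb P(Y_0\in\cdot\,,S=s)$. It has the sign of $H_s'$, and $g_s(y^*)=0$. Since $-1<(\log\Phi)''<0$,
$$g_s''>1-\tfrac14-\tfrac12>0.$$
Since $(\log\Phi)'<0.8$ on $[0,\infty)$,
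$$g_0'(y^*)<g_1'(y^*)<-\Big(\tfrac12+\sqrt{10}\Big)\zeta+0.8\Big(\tfrac1{\sqrt2}+\tfrac1{\sqrt5}\Big)<0.$$
So $H_s$ increases up to $y^*$, then decreases, and then increases again. As $H_s(\pm\infty)=0$, the point $y^*$ maximizes both $H_0$ and $H_1$. The combined and experimental lower bounds both equal
$$F_1(y^*)-F_0(y^*)=\Phi(\zeta)-\Phi(-\sqrt{10}\,\zeta)\approx0.545.$$

If $\sigma\ne1$, then $H_1'(y^*)\ne0$. Hence $\sum_s\sup H_s>\sum_sH_s(y^*)=F_1(y^*)-F_0(y^*)$. Taking complements gives the result. ∎
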